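\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\tr}{^\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{On the Optimal Global Rate for Nonconvex Optimization\\ with Relative Noise in the Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dimension-free complexity of finding an $\epsilon$-stationary point of a function with Lipschitz gradient and Hessian is determined, up to logarithmic factors, when every gradient carries a fixed relative error $\eta\in(0,1)$. If Hessian approximations with error at most $\kappa_B$ are available, the optimal number of evaluations is of order
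\[
\epsilon^{-3/2}\left(1+\frac{\kappa_B}{\sqrt{\epsilon}}\right)^{\gamma},
\qquad \gamma=\frac{\pi}{2(\pi-\arcsin\eta)} .
\]
For methods that use noisy gradients only, the optimal exponent is therefore $(3+\gamma)/2$. It increases continuously from $7/4$ to $2$ with the noise level, so the classical $\mathcal{O}(\epsilon^{-2})$ bound can be improved for every $\eta<1$. The upper bound is attained by an objective-function-free method whose momentum is a fractional sum of past gradients. The lower bound holds for all randomized algorithms. When $p\geq3$ derivatives are Lipschitz continuous and all are available with fixed positive relative errors, we also prove that $\Omega(\epsilon^{-(4+2\gamma)/3})$ evaluations are necessary. Hence no tensor method retains its $\mathcal{O}(\epsilon^{-(p+1)/p})$ rate under such noise, however small.
\end{abstract}

\section{Introduction}

We study the problem
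\begin{equation}\label{minf}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is smooth and possibly nonconvex, and its derivatives are known only up to a fixed relative error. A point is called $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. With exact derivatives up to order $p$, regularization methods find such a point in $\mathcal{O}(\epsilon^{-(p+1)/p})$ evaluations \cite{NP06,BGMST17}, and this cannot be improved \cite{CDHS20}. With exact gradients only, the exponent is $7/4$ if the Hessian is Lipschitz and $5/3$ if the third derivative is \cite{CDHS17}. These two exponents were recently shown to be optimal as well \cite{Zhou26,Zhang26}.

The $p$th-order rate survives several forms of inexactness. The last derivative may be replaced by lazily updated finite differences \cite{DG25}. Function values may be dropped altogether, which leads to objective-function-free optimization (OFFO) \cite{GJT23,GJT24}. Cartis, Jerad and Welzel \cite{CJW25} combine OFFO regularization with the high-order secant updates of \cite{WH24}. In these analyses, as in \cite[Chapter~13]{CGT22}, the errors must shrink with the step length or with $\epsilon$. The experiments of \cite{CJW25}, on the other hand, perturb every derivative by a constant $15\%$, and the OFFO variants remain reliable. This raises the question of which rate is possible when the relative error never shrinks.

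The standard answer is $\mathcal{O}(\epsilon^{-2})$. Gradient, linesearch and trust-region methods tolerate a constant relative error in the gradient \cite{Polyak87,Carter91,CS18}, and we know of no better dimension-free bound for nonconvex problems in this setting. For strongly convex problems, classical momentum is known to be fragile: the available analyses keep the accelerated rate only if the relative error tends to zero as the condition number grows \cite{LRP16,Gannot22,Korn23}. Exact gradients combined with inexact Hessians are treated in \cite{ABSZ25}, and lower bounds for additively biased stochastic derivatives are given in \cite{SB26}.

We show that the answer depends on the largest angle $\theta$ between the true and the observed gradient. For a relative error $\eta\in(0,1)$, let
\begin{equation}\label{gammadef}
\theta\eqdef\arcsin\eta,\qquad \gamma\eqdef\frac{\pi}{2(\pi-\theta)}\in\left(\tfrac12,1\right).
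\end{equation}
Our results are as follows.
\begin{itemize}
\item Given Hessian approximations with error at most $\kappa_B$, an OFFO method finds an $\epsilon$-stationary point in $\widetilde{\mathcal{O}}\big(\epsilon^{-3/2}(1+\kappa_B/\sqrt\epsilon)^\gamma\big)$ evaluations (Theorem~\ref{upper}). This is $\widetilde{\mathcal{O}}(\epsilon^{-(3+\gamma)/2})$ without any Hessian information, and $\widetilde{\mathcal{O}}(\epsilon^{-3/2})$ with accurate Hessians, for every $\eta<1$.
\item No randomized algorithm improves on this bound by more than logarithmic factors, even if it is given function values with arbitrarily small positive relative error (Theorem~\ref{lower}).
\item If $p\ge3$ derivatives are Lipschitz and are observed with fixed positive relative errors in norm, every algorithm needs $\Omega(\epsilon^{-(4+2\gamma)/3})$ evaluations (Corollary~\ref{tensorcor}). We do not have a matching upper bound for this smoother class.
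\end{itemize}
For example, the optimal exponent $(3+\gamma)/2$ is about $1.763$ when $\eta=0.15$, and it equals $9/5$ when $\eta=1/2$. As $\eta\to0$ one recovers the square-root dependence on $\kappa_B$ obtained in \cite{ABSZ25}.

The value of $\gamma$ has a simple heuristic explanation. A method that integrates past gradients $\alpha$ times responds with a phase lag of $\alpha\pi/2$, and in $t$ steps it resolves curvatures of size $t^{-\alpha}$. Gradient descent has $\alpha=1$ and the heavy-ball method has $\alpha=2$. Noise can add a further lag $\theta$, and stability requires the total to stay below $\pi$, which means $\alpha<1/\gamma$.

Several ingredients come from other areas. The use of a fractional integrator to obtain a gain-independent phase margin is due to Bode \cite{Bode45}, and frequency-domain analysis of inexact gradient methods appears in \cite{LRP16,Gannot22}. The closest algorithmic idea we know is Yarotsky's corner gradient descent \cite{Yar25}, which uses power-law memory for least-squares problems with sampling noise. Our main task in the upper bound is to handle indefinite and varying Hessians under adversarial noise, without function values. The lower bound starts from the chain function of \cite{CDHS21} and, like \cite{Zhou26}, replaces its coordinates by blocks. Its new ingredient is a fractional change of variables, analysed through the angle between past and future of Helson and Szeg\H{o} \cite{HS60}.

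\paragraph*{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norms on matrices and tensors. The letters $C$ and $c$, and the symbol $O(\cdot)$ inside proofs, stand for positive constants that depend only on $\eta$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$, and $\widetilde{\mathcal O}$ hides logarithmic factors. Complex powers are principal values. The matrix $P_i$ projects onto the first $i$ coordinates.

Section~\ref{framework} states the noise model and the algorithm, and Section~\ref{analysis} proves the upper bound. Section~\ref{lower-s} is devoted to the lower bounds. Section~\ref{conclu} discusses what remains open. Two technical proofs are deferred to the appendix.

\section{An OFFO Framework with Fractional Momentum}\label{framework}

\subsection{Algorithmic description}

We make the following assumption on \eqref{minf}.

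\begin{assumption}\label{assum}
The function $f$ is twice continuously differentiable and bounded below by $f_{\rm low}$. Its gradient is $L_1$-Lipschitz and its Hessian is $L_2$-Lipschitz.
\end{assumption}

The available information is described by the next condition.

\begin{condition}\label{noise}
There are $\eta\in(0,1)$ and $\kappa_B\in[0,L_1]$ such that, at any $x$, the oracle supplies a vector $\tilde g(x)$ and, on request, a symmetric matrix $B(x)$ with
\[
\|\tilde g(x)-\nabla f(x)\|\le\eta\|\nabla f(x)\|,\qquad \|B(x)-\nabla^2f(x)\|\le\kappa_B .
\]
\end{condition}

The errors are otherwise arbitrary and may depend on the whole history. The matrix $B(x)$ may be a noisy Hessian, an outdated one or a secant approximation. The choice $B=0$, $\kappa_B=L_1$ is always valid and gives a gradient-only method.

Fix $\epsilon>0$. Define $\ell$, $\delta$, $\rho$ and the order $\alpha\in(1,2)$ of the momentum by
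\begin{equation}\label{params}
\ell\eqdef\log\Big(e+\frac{L_1}{\sqrt{L_2\epsilon}}\Big),\qquad
\delta\eqdef\frac{\delta_0}{\ell},\qquad
-\cos\frac{\alpha\pi}{2}=\rho\eqdef\Big(1-\frac1{2\ell}\Big)\cos\theta .
\end{equation}
Here $\delta_0>0$ is a sufficiently small constant that depends only on $\eta$. The constants $C$ and $c$ in our lemmas do not depend on $\delta_0$. Since $\rho=\cos\theta$ would give $\alpha=1/\gamma$, and $\arccos$ is Lipschitz on $[0,\cos\theta]$, we have
\begin{equation}\label{alphagamma}
1/\alpha\le\gamma+C/\ell .
\end{equation}
For a memory length $T$, define the weights $b_0=1,b_1,b_2,\dots$ by
\begin{equation}\label{Kdef}
K(z)\eqdef(1-z)\big(1-e^{-1/T}z\big)^{\alpha-1},\qquad \frac1{K(z)}=\sum_{j\ge0}b_jz^j .
\end{equation}
The increments $b_j-b_{j-1}$ decay like $j^{\alpha-2}e^{-j/T}$, so the weights are bounded.

Algorithm~\ref{algo} builds a sequence of trial steps $s_t$ from the current iterate $x_k$. The stepsize $h_t$ decays slowly with $t$, while a radius $r_t$ grows at the same rate. Negative curvature can make the trial steps very long. We therefore pull each of them back to the ball of radius $r_t$ before querying, and rescale the answer:
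\begin{equation}\label{scaledoracle}
\xi_t(s)\eqdef\min\Big[1,\frac{r_t}{\|s\|}\Big],\qquad
\mathcal G_t(s)\eqdef\frac{\tilde g(x_k+\xi_t(s)s)}{\xi_t(s)},
\end{equation}
with $\xi_t(0)=1$. Since trial steps cannot be compared through their function values, one of them is drawn at random.

\begin{algorithm}
\caption{OFFO method with fractional momentum (\texttt{FM-OFFO})}\label{algo}
\begin{algorithmic}[1]
\Require $x_0$, $\epsilon$, the constants $\eta,L_1,L_2,\kappa_B$, the parameters \eqref{params} and $J=\lceil\delta^{-2}\rceil$.
\For{$k=0,1,2,\dots$}
\State Obtain $\tilde g_k=\tilde g(x_k)$. If $\|\tilde g_k\|\le(1-\eta)\epsilon$, return $x_k$.
\State Obtain $B=B(x_k)$. Set $\chi=-\lambda_{\min}(B)$ and
\[
r=\sqrt{\|\tilde g_k\|/L_2},\qquad \lambda=L_2r/\delta,\qquad \mu=\max[\lambda,2\kappa_B].
\]
\If{$\chi>\mu$}
\State $x_{k+1}=x_k+(\chi/L_2)v$, where $Bv=-\chi v$ and $\|v\|=1$.
\Else
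\State Set
\[
T=\frac{(\mu/\lambda)^{1/\alpha}}{\delta^2},\quad \sigma=\frac{\delta^3}{T},\quad \nu=\frac\sigma6,\quad h=\frac{\sigma T^{1-\alpha}}{\lambda},\quad
N=\Big\lceil\frac1\nu\log\Big(\frac1\delta+\frac{L_1}{L_2r}\Big)\Big\rceil .
\]
\For{$t=0,\dots,N-1$}
\State Set $h_t=he^{-2\nu t}$, $r_t=re^{2\nu t}$ and $y_0=-h\sum_{j<t}b_{t-j}u_j$.
\State For $i=0,\dots,2J-1$, solve the linear system
\begin{equation}\label{inner}
y_{i+1}=y_0-h_t\big(\mathcal G_t(y_i)+B(y_{i+1}-y_i)\big).
\end{equation}
\State Set $s_t=\frac1J\sum_{i=J+1}^{2J}y_i$, $\;u_t=(y_0-s_t)/h\;$ and $\;\xi_t=\xi_t(s_t)$.
\EndFor
\State Draw $t\in\{0,\dots,N-1\}$ with probability proportional to $w_t=e^{-2\sigma t}\xi_t^{-2}$.
\State $x_{k+1}=x_k+\xi_ts_t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Gradient Error Bound Analysis}

We call an iteration with $\chi\le\mu$ a \emph{momentum iteration}. Fix one, and write
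\[
x=x_k,\qquad g=\nabla f(x),\qquad H=\nabla^2f(x),\qquad q(s)=g\tr s+\tfrac12s\tr Hs .
\]
By Condition~\ref{noise},
\begin{equation}\label{rbound}
(1-\eta)\|g\|\le L_2r^2\le2\|g\| .
\end{equation}
We have $h\mu=\delta^{3+2\alpha}$ and $L_2r^2>(1-\eta)\epsilon$. Hence
\begin{equation}\label{hfacts}
h\kappa_B\le\delta,\quad h_tL_2r_t\le\delta,\quad hB\succeq-\delta I,\quad hH\succeq-\delta I,\quad hL_1\le\frac{L_1}{L_2r}\le Ce^{\ell}.
\end{equation}
In particular \eqref{inner} has a unique solution. By construction,
\begin{equation}\label{filter}
s_t=-h\sum_{j=0}^tb_{t-j}u_j .
\end{equation}
We first show that the rescaled oracle approximates $\nabla q$ on the whole space.

\begin{lemma}\label{modelerr}
Suppose that Assumption~\ref{assum} and Condition~\ref{noise} hold. For every $s\in\R^n$ and $\xi=\xi_t(s)$,
\begin{align}
\|\xi^{-1}\nabla f(x+\xi s)-\nabla q(s)\|&\le CL_2r_t\|s\|,\label{graderr}\\
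\xi^{-2}\big(f(x+\xi s)-f(x)\big)&\le q(s)+CL_2r_t\|s\|^2,\label{funerr}\\
\|\mathcal G_t(s)-\nabla q(s)\|&\le\eta\|\nabla q(s)\|+CL_2r_t\|s\|.\label{oracleerr}
\end{align}
\end{lemma}

\begin{proof}
By Taylor's theorem, the left-hand side of \eqref{graderr} is at most $(\xi^{-1}-1)\|g\|+\frac12L_2\xi\|s\|^2$. That of \eqref{funerr} is at most $q(s)+(\xi^{-1}-1)\|g\|\|s\|+\frac16L_2\xi\|s\|^3$. Both bounds follow because $\xi\|s\|\le r_t$, $\xi^{-1}-1\le\|s\|/r_t$ and $\|g\|\le CL_2r_t^2$. Finally, \eqref{oracleerr} follows from \eqref{graderr} and Condition~\ref{noise}.
\end{proof}

The recurrence \eqref{inner} attempts an implicit gradient step. It need not converge, since the noise may change at every call. The next lemma shows that the average $s_t$ is nevertheless an implicit step for a gradient with essentially the original noise level. This matters because any fixed increase of $\eta$ would change the exponent $\gamma$.

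\begin{lemma}\label{implicit}
Suppose that Assumption~\ref{assum} and Condition~\ref{noise} hold. Let $G_t\eqdef\nabla q(s_t)$ and $\widetilde G_t\eqdef e^{2\nu t}u_t$. Then, for $0\le t<N$,
\begin{equation}\label{impliciterr}
\|\widetilde G_t-G_t\|\le(\eta+C\delta)\|G_t\|+CL_2r_t\|s_t\| .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{appimplicit}.
\end{proof}

\section{Complexity Analysis of \texttt{FM-OFFO}}\label{analysis}

Consider again a momentum iteration. We set $u_t=0$ for $t\ge N$, and extend $s_t$ by \eqref{filter}, and $G_t$, $\widetilde G_t$, $r_t$ by their definitions. For sequences of vectors indexed by $t\ge0$, let
\[
\langle a,a'\rangle\eqdef\sum_{t\ge0}e^{-2\sigma t}a_t\tr a'_t,\qquad
\|a\|_\pm^2\eqdef\sum_{t\ge0}e^{-2(\sigma\pm\nu)t}\|a_t\|^2 ,
\]
and put
\[
U\eqdef\|u\|_-=\|\widetilde G\|_+,\qquad \Gamma\eqdef\sigma^{-1/2}\|g\| .
\]
Note that $\langle u,G\rangle$ is the inner product of $\widetilde G$ and $G$ associated with the norm $\|\cdot\|_+$. The noise model forces the correlation of these two sequences to be at least about $\cos\theta$. Our key lemma says that it can exceed $\rho<\cos\theta$ only if the model decreases on average. It does not require $H$ to be positive semidefinite.

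\begin{lemma}\label{key}
Let $H$ be symmetric with $hH\succeq-\delta I$. Let $u$ be any finitely supported sequence, let $s$ be given by \eqref{filter}, and let $G_t=g+Hs_t$. Then
\begin{equation}\label{sbound}
\lambda\|s\|_-\le CU
\end{equation}
and
\begin{equation}\label{keyineq}
\langle u,G\rangle+2\lambda\sum_{t\ge0}e^{-2\sigma t}q(s_t)\le\rho\,U\|G\|_++C\delta\,U\big(U+\|G\|_++\Gamma\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\hat a(z)=\sum_ta_tz^t$. For $\omega\in[-\pi,\pi]$ and $j=1,2$, let
\[
\zeta_1=\sigma-\nu+\ii\omega,\qquad \zeta_2=\sigma+\nu-\ii\omega,\qquad z_j=e^{-\zeta_j},\qquad K_j=K(z_j).
\]
All integrals below are taken with respect to $d\omega/2\pi$. By Parseval's identity,
\[
\langle a,a'\rangle=\int\hat a(z_1)\tr\hat a'(z_2),\qquad \|a\|_-^2=\int\|\hat a(z_1)\|^2,\qquad\|a\|_+^2=\int\|\hat a(z_2)\|^2 .
\]
For a scalar function $\Theta$ of $\omega$, we abbreviate $[\Theta,a]=\int\Theta\,\hat u(z_1)\tr\hat a(z_2)$.

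We have $|1-e^{-\zeta}|\asymp|\zeta|$ when $0\le{\rm Re}\,\zeta\le2$ and $|{\rm Im}\,\zeta|\le\pi$. Since $|\zeta_1|\asymp|\zeta_2|\ge\sigma$, this gives
\begin{equation}\label{Ksize}
4\ge|K_2|\asymp|K_1|\ge c\,T^{1-\alpha}|\zeta_1|\ge c\,\sigma T^{1-\alpha}=c\,\lambda h .
\end{equation}
Now \eqref{sbound} follows from $\hat s=-h\hat u/K$.

\emph{Step 1: an identity for the left-hand side of \eqref{keyineq}.}
Let $g\one$ be the constant sequence with value $g$, and let $W=Hs=G-g\one$. Then $hH\hat u=-K\widehat W$. The symmetry of $H$ gives $\langle u,Hs\rangle=\langle s,Hu\rangle$, that is, $[1,W]=[K_2/K_1,W]$. Moreover $[K_2,W]=-h\langle u,Hu\rangle\le\delta U^2$. Therefore
\begin{equation}\label{Xibound}
[\Xi,W]\le\delta U^2,\qquad\text{where}\quad\Xi\eqdef\frac{K_1-K_2}{2K_1}+2^{-\alpha}K_2 .
\end{equation}
Since $2q(s_t)=s_t\tr(G_t+g)$, the left-hand side of \eqref{keyineq} equals $[1,G]-[\lambda h/K_1,G+g\one]$. The mean value property and $K(0)=1$ give $[(1-z_2)/K_1,g\one]=u_0\tr g$. The left-hand side of \eqref{keyineq} is thus equal to
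\begin{equation}\label{decomp}
[\Theta,G]+[\Xi,W]+[\Theta',g\one]-T^{1-\alpha}u_0\tr g,
\end{equation}
where
\[
\Theta\eqdef\frac{K_1+K_2-2\lambda h}{2K_1}-2^{-\alpha}K_2,\qquad
\Theta'\eqdef\Xi+\frac{T^{1-\alpha}(1-z_2)-\lambda h}{K_1}.
\]
By \eqref{Ksize}, $|\Theta'|\le C$ for all $\omega$.

\emph{Step 2: the frequencies $|\omega|\le\delta/T$.}
Here $T|\zeta_j|=O(\delta)$ and $1/T\le\delta^2$. Hence
\[
K_j=T^{1-\alpha}\zeta_j(1+O(\delta)),\qquad 1-z_2=\zeta_2(1+O(\delta)),\qquad K_2=O(\delta).
\]
Both $\Theta$ and $\Theta'$ are then equal to $(\zeta_1+\zeta_2-2\sigma)/(2\zeta_1)+O(\delta)$. As $\zeta_1+\zeta_2=2\sigma$, both are $O(\delta)$.

\emph{Step 3: the frequencies $|\omega|>\delta/T$.}
By conjugation we may take $\omega>0$. Let $K_0=K(e^{-\ii\omega})$. Since $\sigma\le\delta^2\omega$, we have $K_1=K_0(1+O(\delta))$, $K_2=\overline{K_0}(1+O(\delta))$ and $\lambda h/K_1=O(\delta)$. Consequently
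\[
|\Theta|=\big|\cos(\arg K_0)-2^{-\alpha}|K_0|\big|+O(\delta).
\]
With $\phi=(\pi-\omega)/2$ we have $1-e^{-\ii\omega}=2e^{\ii\phi}\cos\phi$, and the argument of $1-e^{-1/T}e^{-\ii\omega}$ lies in $[0,\pi/2]$.

If $\omega\le\delta$, then $|K_0|=O(\delta)$ and $\arg K_0\in[\pi/2-\delta,\alpha\pi/2]$. Thus $|\Theta|\le\rho+C\delta$.

If $\omega>\delta$, then $1/T\le\delta\omega$ and $K_0=(2\cos\phi)^\alpha e^{\ii\alpha\phi}(1+O(\delta))$. Thus $|\Theta|=|\psi(\phi)|+O(\delta)$, where $\psi(\phi)=\cos^\alpha\phi-\cos\alpha\phi$. For $\phi\in[0,\pi/2]$, concavity of the sine on $[0,\pi]$ and the weighted AM--GM inequality give
\[
\sin\alpha\phi\ge(2-\alpha)\sin\phi+(\alpha-1)\sin2\phi\ge(2\cos\phi)^{\alpha-1}\sin\phi .
\]
Hence $\psi'(\phi)=\alpha(\sin\alpha\phi-\cos^{\alpha-1}\phi\,\sin\phi)\ge0$, and $0=\psi(0)\le\psi(\phi)\le\psi(\pi/2)=\rho$. Again $|\Theta|\le\rho+C\delta$.

\emph{Step 4: conclusion.}
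Steps 2 and 3 give $|[\Theta,G]|\le(\rho+C\delta)U\|G\|_+$. Splitting the integral at $|\omega|=\delta/T$ gives
\[
\int\frac{|\Theta'|^2}{|1-z_2|^2}\le C\Big(\frac{\delta^2}{\sigma}+\frac T\delta\Big)=\frac{2C\delta^2}{\sigma},
\]
so that $|[\Theta',g\one]|\le C\delta U\Gamma$. Finally $|u_0\tr g|\le\sigma^{1/2}U\Gamma\le\delta U\Gamma$. Inserting these bounds and \eqref{Xibound} in \eqref{decomp} proves \eqref{keyineq}.
\end{proof}

We now turn this inequality into a decrease of $f$. An iteration may increase $f$ slightly while it reduces the gradient, so we also keep track of
\[
\Phi(x)\eqdef\frac{\|\nabla f(x)\|^{3/2}}{\sqrt{L_2}} .
\]

\begin{lemma}\label{decrease}
Suppose that Assumption~\ref{assum} and Condition~\ref{noise} hold. There is $\vartheta=c\delta/\ell\le1/144$ such that every iteration that does not terminate satisfies
\begin{equation}\label{decr}
\E_k\big[f(x_{k+1})+\vartheta\Phi(x_{k+1})\big]\le f(x_k)+\frac\vartheta2\Phi(x_k),
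\end{equation}
where $\E_k$ is the expectation over the draw of $t$, given everything that precedes it.
\end{lemma}

\begin{proof}
Suppose first that $\chi>\mu$. Then $v\tr Hv\le-\chi/2$ and $\|Hv\|\le2\chi$. The bound \eqref{rbound} still holds, and gives $\|g\|\le C\delta^2\lambda^2/L_2\le\chi^2/(24L_2)$. By Taylor's theorem,
\[
f(x_{k+1})-f(x_k)\le\Big(\frac1{24}-\frac14+\frac16\Big)\frac{\chi^3}{L_2^2}=-\frac{\chi^3}{24L_2^2},\qquad
\|\nabla f(x_{k+1})\|\le\frac{3\chi^2}{L_2}.
\]
Thus $\Phi(x_{k+1})\le6\chi^3/L_2^2$, and \eqref{decr} holds for any $\vartheta\le1/144$.

Consider now a momentum iteration, and let $X=U+\|G\|_++\Gamma$. Since $L_2r=\delta\lambda$, \eqref{sbound} gives
\begin{equation}\label{twoerr}
\big\|(L_2r_ts_t)_{t\ge0}\big\|_+\le C\delta U,\qquad
\lambda\sum_{t\ge0}e^{-2\sigma t}L_2r_t\|s_t\|^2\le C\delta U^2 .
\end{equation}
The choice of $N$ ensures that $e^{-\sigma N}\le\delta$ and that $L_2r_t\ge L_1$ for $t\ge N$. The sequence equal to $g$ for $t\ge N$ and to $0$ otherwise therefore has $\|\cdot\|_+$-norm at most $\delta\Gamma$. Moreover, for $t\geq N$,
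\begin{equation}\label{tail}
\|\widetilde G_t-G_t\|=\|G_t\|\le\|g\|+L_2r_t\|s_t\|,\qquad |q(s_t)|\le\|g\|\|s_t\|+L_2r_t\|s_t\|^2 .
\end{equation}

\emph{The function value.}
Combining \eqref{impliciterr}, \eqref{twoerr} and \eqref{tail} yields $\|\widetilde G-G\|_+\le\eta\|G\|_++C\delta X$. Squaring this inequality and using $1-\eta^2=\cos^2\theta$, we obtain
\[
\langle u,G\rangle\ge\tfrac12\big(U^2+\cos^2\theta\,\|G\|_+^2\big)-C\delta X^2 .
\]
On the other hand, \eqref{params} gives $\rho U\|G\|_+\le\frac12(1-\frac1{2\ell})(U^2+\cos^2\theta\,\|G\|_+^2)$. Lemma~\ref{key} then implies
\[
\lambda\sum_{t\ge0}e^{-2\sigma t}q(s_t)\le-\frac c\ell\big(U^2+\|G\|_+^2\big)+C\delta X^2 .
\]
By \eqref{tail}, \eqref{twoerr}, \eqref{sbound} and the Cauchy--Schwarz inequality, the terms with $t\ge N$ contribute at most $C\delta X^2$ in absolute value. For $t<N$ we apply \eqref{funerr} and \eqref{twoerr}. If $\delta_0$ is small, we get
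\[
\lambda\sum_{t<N}w_t\big(f(x+\xi_ts_t)-f(x)\big)\le-\frac c\ell\big(U^2+\|G\|_+^2\big)+C\delta\Gamma^2 .
\]
Let $Z=\sum_{t<N}w_t\ge1/(4\sigma)$ and $Y=(U^2+\|G\|_+^2)/(\lambda Z)$. By \eqref{rbound}, $\Gamma^2/(\lambda Z)\le4\|g\|^2/\lambda\le C\delta\Phi(x)$. Hence
\begin{equation}\label{fdecr}
\E_kf(x_{k+1})-f(x)\le-\frac c\ell Y+C\delta^2\Phi(x).
\end{equation}

\emph{The gradient.}
From \eqref{graderr} and \eqref{twoerr},
\[
\sum_{t<N}w_t\frac{\|\nabla f(x+\xi_ts_t)\|^2}{L_2r_t}\le\frac{(\|G\|_++C\delta U)^2}{\delta\lambda}\le\frac{CYZ}{\delta}.
\]
Using $\xi_t^{-2}r_t^2\le r_t^2+\|s_t\|^2$ and $6\nu=\sigma$, we also have
\[
\sum_{t<N}w_tL_2r_t^3\le\frac{2L_2r^3}{\sigma}+\frac{C\delta U^2}{\lambda}\le CZ\big(\Phi(x)+Y\big).
\]
For every $y\in\R^n$ and $R>0$ we have $\Phi(y)\le\|\nabla f(y)\|^2/(L_2R)+L_2R^3$, as one sees by comparing $\|\nabla f(y)\|$ with $L_2R^2$. We apply this with $y=x+\xi_ts_t$ and with $R$ a small constant multiple of $r_t$, and find
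\begin{equation}\label{gdecr}
\E_k\Phi(x_{k+1})\le\frac C\delta Y+\frac14\Phi(x).
\end{equation}

Choose the constant in $\vartheta=c\delta/\ell$ so that the coefficient of $Y$ is nonpositive when $\vartheta$ times \eqref{gdecr} is added to \eqref{fdecr}. For small $\delta_0$, the term $C\delta^2=C\delta_0\delta/\ell$ in \eqref{fdecr} is at most $\vartheta/4$. This proves \eqref{decr}.
\end{proof}

We can now state the complexity of \texttt{FM-OFFO}.

\begin{theorem}\label{upper}
Suppose that Assumption~\ref{assum} and Condition~\ref{noise} hold, and let $\Delta\ge f(x_0)-f_{\rm low}+\Phi(x_0)$. With probability one, Algorithm~\ref{algo} returns a point with $\|\nabla f(x)\|\le\epsilon$. It never evaluates $f$. In expectation, it uses at most $C\ell^2\Delta\sqrt{L_2}\,\epsilon^{-3/2}$ Hessian approximations and at most
\begin{equation}\label{upperbound}
1+C\ell^{10}\,\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}}\left(1+\frac{\kappa_B}{\sqrt{L_2\epsilon}}\right)^{\gamma}
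\end{equation}
noisy gradients, where $C$ depends only on $\eta$.
\end{theorem}

\begin{proof}
The termination test implies $\|\nabla f(x_k)\|\le\epsilon$. As long as it fails, $\Phi(x_k)\ge c\epsilon^{3/2}/\sqrt{L_2}$. The quantity $f(x_k)-f_{\rm low}+\vartheta\Phi(x_k)$ is nonnegative and initially at most $\Delta$. By Lemma~\ref{decrease}, it decreases in conditional expectation by at least $\vartheta\Phi(x_k)/2$ at every such iteration. Summing, the expected number of these iterations is at most $C\ell^2\Delta\sqrt{L_2}\,\epsilon^{-3/2}$.

Each of them uses one matrix $B$ and at most $1+2JN$ gradients. By \eqref{hfacts}, $N\le C\ell\delta^{-3}T$, so this number is at most $C\ell^8(\mu/\lambda)^{1/\alpha}$. Finally $1\le\mu/\lambda\le1+C\kappa_B/\sqrt{L_2\epsilon}\le Ce^\ell$, and \eqref{alphagamma} gives $(\mu/\lambda)^{1/\alpha}\le C(\mu/\lambda)^\gamma$.
\end{proof}

The two extreme values of $\kappa_B$ are worth stating separately.

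\begin{corollary}\label{uppercor}
Suppose that Assumption~\ref{assum} holds and that gradients have relative error at most $\eta<1$. Then an $\epsilon$-stationary point can be found with an expected $\widetilde{\mathcal O}(\epsilon^{-(3+\gamma)/2})$ noisy gradients and no other evaluations. If Hessians with error $\mathcal O(\sqrt\epsilon)$ are also available, then $\widetilde{\mathcal O}(\epsilon^{-3/2})$ evaluations suffice.
\end{corollary}

\section{Lower Complexity Bounds}\label{lower-s}

In the usual hard instances, the gradient reveals one new coordinate per query \cite{CDHS20,CDHS21}. In ours, the true gradient reveals many. However, the part lying beyond the next coordinate is at most a fraction $\eta$ of the whole, so the oracle may delete it. This allows a longer chain for the same curvature bound. The notation of this section is independent of that of Algorithm~\ref{algo}.

\subsection{The Hard Function}

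Fix integers $m\ge2$ and $M\ge3$, and a real number $R\ge1$. Let $S$ be the shift on $\R^{3m}$ with $Se_i=e_{i+1}$ and $Se_{3m}=0$. Using the binomial series, which terminates here, define the upper triangular matrix
\[
D\eqdef m^{1/2-\beta}(I-S\tr)^{-\beta},\qquad \beta\eqdef\Big(1-\frac1m\Big)\frac\theta\pi .
\]
Note that $\sin(\pi\beta)\le\eta-c/m$.

\begin{lemma}\label{Dlemma}
The matrix $D$ has the following properties.
\begin{enumerate}
\item[(a)] $\|D\|\le C\sqrt m$ and $m\|(I-S\tr)D\|^2\le8m^{1/\gamma}$.
\item[(b)] If $w\in[-3,3]^{3m}$ has nondecreasing entries, then $\|D^{-1}w\|\le C$.
\item[(c)] If $\varphi=P_i\varphi$, then $\|(I-P_i)D\tr\varphi\|\le\sin(\pi\beta)\|D\tr\varphi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

Let $d=3mM$, and split $x\in\R^d$ into consecutive blocks $x^1,\dots,x^M\in\R^{3m}$. Put $y^j=Dx^j$. Let $u_j$ be the mean of the first $m$ entries of $y^j$, let $v_j$ be the mean of its last $m$ entries, and set $v_0=1$. We define
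\begin{equation}\label{Psidef}
\Psi(x)\eqdef\sum_{j=1}^M\Big[\frac m2\sum_{i=1}^{3m-1}\big(y^j_{i+1}-y^j_i\big)^2+\frac12(v_{j-1}-u_j)^2+\Upsilon(u_j)\Big],
\end{equation}
where
\[
\Upsilon(u)\eqdef\int_1^u\frac{t^2(t-1)}{1+t^2/R^2}\,dt
\]
is, up to a constant factor, the function used in \cite{CDHS21}.

For $0\le i\le d$, let $i^+$ be the smallest index greater than $i$ whose position within its block lies in $\{m,\dots,2m+1\}$. If there is no such index, let $i^+=d$.

\begin{lemma}\label{Psilemma}
The function $\Psi$ is nonnegative and infinitely differentiable. Moreover:
\begin{enumerate}
\item[(a)] $\Psi(0)\le M$, $\|\nabla\Psi(0)\|\le C$ and $\|\nabla^2\Psi\|\le C(m^{1/\gamma}+R^2)$. For $k\ge3$, $\|\nabla^k\Psi\|\le C_kR^{4-k}$, where $C_k$ depends only on $k$ and $\eta$.
\item[(b)] If $x=P_ix$, then $\|(I-P_{i^+})\nabla\Psi(x)\|\le\sin(\pi\beta)\|\nabla\Psi(x)\|$.
\item[(c)] There is $c_0>0$, depending only on $\eta$, such that $\|\nabla\Psi(x)\|\ge c_0$ whenever $x^{M-1}=x^M=0$.
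\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\Upsilon\ge0$, $\Upsilon(0)\le1/12$ and $\Upsilon'(0)=0$. Writing
\[
\Upsilon'(Rt)=R^3\frac{t^3}{1+t^2}-R^2\frac{t^2}{1+t^2}
\]
shows that $|\Upsilon^{(k)}|\le C_kR^{4-k}$ for $k\ge2$. By Lemma~\ref{Dlemma}(a), $u_j$ and $v_j$ are linear functions of $x^j$ of norm at most $C$, and the first term in \eqref{Psidef} has Hessian of norm at most $8m^{1/\gamma}$. The bounds follow because the blocks are orthogonal.

(b) Let $y=(y^1,\dots,y^M)$. Since $D$ is upper triangular, $y=P_iy$. Let $\varphi$ be the gradient of \eqref{Psidef} with respect to $y$. We claim that $\varphi=P_{i^+}\varphi$. This is clear for $i=0$, so suppose that $i$ lies in block $j$.

The difference terms contribute to $\varphi$ only up to index $i+1$. If the position of $i$ is at most $2m$, then $v_j$ and all later means vanish, and the other terms contribute only up to position $m$ of block $j$. Otherwise they contribute only up to position $m$ of block $j+1$, if that block exists. This proves the claim. The $j$th block of $\nabla\Psi(x)$ is $D\tr\varphi^j$, so it remains to apply Lemma~\ref{Dlemma}(c) to the block containing $i^+$.

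(c) Let $F_j=v_{j-1}-u_j$ and $\tau_i=\min[i/m,\,1,\,3-i/m]$. Then
\[
v_j-u_j=\sum_{i=1}^{3m-1}\tau_i(y^j_{i+1}-y^j_i).
\]
For $1\le j\le M-1$, we differentiate $\Psi$ along two directions in the variable $y^j$. The first is the vector of ones. The second has increments $\tau_i/m$ and mean zero over its first $m$ entries. Its mean over the last $m$ entries is then $\varkappa=\sum_i\tau_i^2/m\in[1,3]$.

By Lemma~\ref{Dlemma}(b), both directions have norm at most $C$ in the variable $x^j$. Suppose that $\|\nabla\Psi(x)\|<c_0$, with $c_0$ small enough. Then both directional derivatives are at most $\epsilon_0=10^{-4}$ in absolute value, that is,
\begin{equation}\label{coarse}
|F_{j+1}-F_j+\Upsilon'(u_j)|\le\epsilon_0,\qquad |(1+\varkappa)F_{j+1}-(u_j-u_{j+1})|\le\epsilon_0 .
\end{equation}
For $u\le1/2$ we have $-\Upsilon'(u)\ge0$, and $-\Upsilon'(u)\ge1/34$ if in addition $|u|\ge1/4$.

Set $u_0=1$, and let $k\le M-2$ be the last index with $u_k>1/2$. Then $F_{k+1}\ge(u_k-u_{k+1})/4-\epsilon_0$, by \eqref{coarse} if $k\ge1$ and by definition if $k=0$. Distinguishing the cases $u_{k+1}\le1/4$ and $u_{k+1}>1/4$, we obtain $F_{k+2}\ge1/34-2\epsilon_0$.

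We show by induction that $F_j\ge1/68$ for $k+2\le j\le M$. Suppose this holds up to some $j<M$. By \eqref{coarse}, the sequence $u_{k+1},\dots,u_j$ decreases by at least $1/68$ at each step, so at most $35$ of its terms lie in $(-1/4,1/4)$. For $k+2\le l\le j$, we have $F_{l+1}\ge F_l-\epsilon_0$ if $u_l$ is one of these terms, and $F_{l+1}\ge F_l$ otherwise. Hence $F_{j+1}\ge1/34-37\epsilon_0\ge1/68$. This completes the induction and contradicts $F_M=v_{M-1}-u_M=0$.
\end{proof}

\subsection{Randomized Algorithms}

As in \cite{CDHS20}, we hide the coordinates by a random embedding. Let $O\in\R^{n\times d}$ have orthonormal columns $o_1,\dots,o_d$, and let $\Pi_i$ project onto the orthogonal complement of $o_1,\dots,o_i$. Define
\[
\Psi_O(x)\eqdef\Psi(O\tr x)+\tfrac12\|\Pi_dx\|^2 .
\]
This function also satisfies the bounds of Lemma~\ref{Psilemma}(a). We count the point returned by an algorithm as one of its queries.

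\begin{lemma}\label{hide}
Let $\eta'\in(0,1)$. There is a dimension $n$, polynomial in $m$, $M$, $R$ and $1/\eta'$, with the following property. For every randomized algorithm there are a matrix $O$ and an oracle, giving $\nabla\Psi_O$ with relative error at most $\eta$ and $\Psi_O$ with relative error at most $\eta'$, such that with probability at least $9/10$ the first $m(M-2)$ queries all satisfy $\|\nabla\Psi_O(x)\|\ge c_0/2$. The answers of the oracle depend only on the query point.
\end{lemma}

\begin{proof}
Fix a small $\iota\in(0,1/(2\sqrt d)]$. For $x\in\R^n$, let $i=i(x)$ be the largest index with
\begin{equation}\label{progress}
|o_i\tr x|>\iota\|\Pi_{i-1}x\|,
\end{equation}
and let $i=0$ if there is none. The oracle returns
\[
\tilde g(x)=OP_{i^+}\nabla\Psi(P_iO\tr x)+\Pi_ix,\qquad \tilde f(x)=\Psi(P_iO\tr x)+\tfrac12\|\Pi_ix\|^2 .
\]
Once $i$ is given, these answers involve only $o_1,\dots,o_{i^+}$.

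We first check their accuracy. Let $x'=\sum_{j>i}o_jo_j\tr x$ and $\bar x=x-x'$. By the definition of $i$, we have $\|x'\|\le\iota\sqrt d\|\Pi_ix\|$, and $\Pi_ix=\Pi_dx+x'$. Hence
\begin{equation}\label{hidden}
\|x'\|\le2\iota\sqrt d\,\|\Pi_dx\|\le2\iota\sqrt d\,\min\Big[\|\nabla\Psi_O(x)\|,\sqrt{2\Psi_O(x)}\Big].
\end{equation}
By Lemma~\ref{Psilemma}(b) and the definitions,
\[
\|\tilde g(x)-\nabla\Psi_O(\bar x)\|\le\sin(\pi\beta)\|\nabla\Psi_O(\bar x)\|+\|x'\|,\qquad \tilde f(x)=\Psi_O(\bar x)+\tfrac12\|x'\|^2 .
\]
The gradient of $\Psi_O$ is Lipschitz with constant $\bar L=C(m^{1/\gamma}+R^2)$, and $\|\nabla\Psi_O\|^2\le2\bar L\Psi_O$ because $\Psi_O\ge0$. If $\iota\sqrt d\,\bar L\le1/4$, it follows from \eqref{hidden} that the relative errors at $x$ are at most $\sin(\pi\beta)+C\iota\sqrt d\,\bar L$ for the gradient and $C\iota\sqrt d\,\bar L$ for the value. An inverse polynomial choice of $\iota$ makes them at most $\eta$ and $\eta'$. For this choice we also have $\|\nabla\Psi_O(x)\|\ge\frac12\|\nabla\Psi_O(\bar x)\|$. By Lemma~\ref{Psilemma}(c), this is at least $c_0/2$ whenever $i(x)\le3m(M-2)$.

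Now draw $O$ uniformly at random, and define $i_0=0$ and $i_{k+1}=i_k^+$. Then $i_k\le3m(M-2)$ for $k\le m(M-2)$. Consider a simulated run in which query $x_k$, $k=0,1,\dots$, is answered by testing \eqref{progress} only for $i\le i_k$. By induction, $x_k$ depends only on the random seed of the algorithm and on $o_1,\dots,o_{i_k}$.

For $j>i_k$, condition on the seed and on $o_1,\dots,o_{j-1}$. The vector $o_j$ is then uniform on the unit sphere of the range of $\Pi_{j-1}$. By Markov's inequality, $x_k$ satisfies \eqref{progress} at index $j$ with probability at most $1/(\iota^2(n-d))$. There are at most $d^2$ relevant pairs $(j,k)$. If $n\ge d+10d^2/\iota^2$, then with probability at least $9/10$ none of these events occurs. In that case the simulated run coincides with the true one, and $i(x_k)\le i_k$ throughout. Averaging over $O$ yields a fixed matrix with the same guarantee.
\end{proof}

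Scaling this construction gives our lower bounds.

\begin{theorem}\label{lower}
Let $\eta,\eta'\in(0,1)$. Consider any randomized algorithm that starts from $x_0=0$ and receives gradients with relative error at most $\eta$ and function values with relative error at most $\eta'$.
\begin{enumerate}
\item[(i)] Let $\Delta,L_2,\kappa_B>0$ and $\epsilon\le c\min[\kappa_B^2/L_2,(\Delta^2L_2)^{1/3}]$. There are a dimension $n$, a smooth function $f\ge0$ on $\R^n$ with
\[
\|\nabla^2f\|\le\kappa_B,\qquad\|\nabla^3f\|\le L_2,\qquad f(0)+\Phi(0)\le\Delta,
\]
and an admissible oracle such that, with probability at least $9/10$, none of the first
\begin{equation}\label{lowerbound}
c\,\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}}\left(\frac{\kappa_B}{\sqrt{L_2\epsilon}}\right)^{\gamma}
\end{equation}
queries is $\epsilon$-stationary.
\item[(ii)] Let $p\ge3$ and $\Delta,L>0$. For all sufficiently small $\epsilon$, there is such an instance with $f(0)\le\Delta$ and $\|\nabla^kf\|\le L$ for $2\le k\le p+1$, for which \eqref{lowerbound} is replaced by $c'\epsilon^{-(4+2\gamma)/3}$. Here $c'>0$ depends only on $\eta$, $p$, $L$ and $\Delta$.
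\end{enumerate}
\end{theorem}

\begin{proof}
Let $A=4\epsilon/c_0$ and $f(x)=Ar\,\Psi_O(x/r)$ for some $r>0$. Relative errors are unchanged by this scaling. By Lemma~\ref{hide}, the first $m(M-2)$ queries satisfy $\|\nabla f\|\ge2\epsilon$ with probability at least $9/10$. Moreover $f(0)\le ArM$, $\|\nabla f(0)\|\le C\epsilon$, and
\[
\|\nabla^2f\|\le\frac{C\epsilon(m^{1/\gamma}+R^2)}{r},\qquad \|\nabla^kf\|\le\frac{C_k\epsilon R^{4-k}}{r^{k-1}}\quad(k\ge3).
\]
For (i), take
\[
R=1,\qquad r=C\sqrt{\frac\epsilon{L_2}},\qquad m=\Big\lfloor\Big(\frac{c\kappa_B}{\sqrt{L_2\epsilon}}\Big)^\gamma\Big\rfloor,\qquad M=\Big\lfloor\frac{\Delta}{2Ar}\Big\rfloor .
\]
The restriction on $\epsilon$ ensures that $m\ge2$, $M\ge3$ and $\Phi(0)\le\Delta/2$.

For (ii), take $R=\epsilon^{-1/3}$, $r=C'\epsilon^{1/3}$, $m=\lfloor\epsilon^{-2\gamma/3}\rfloor$ and $M=\lfloor\Delta/(Ar)\rfloor$. Then $\|\nabla^kf\|\le C_k(C')^{1-k}$ for all $k\ge2$. This is at most $L$ for $k\le p+1$ if $C'$ is large enough.
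\end{proof}

In case (i), the matrix $B=0$ satisfies Condition~\ref{noise}, so Hessian approximations of accuracy $\kappa_B$ carry no information. The bounds \eqref{upperbound} and \eqref{lowerbound} therefore agree in $\epsilon$, $\Delta$, $L_2$ and $\kappa_B$, up to the factor $C\ell^{10}$. When $\kappa_B=\mathcal O(\sqrt{L_2\epsilon})$, the upper bound is $\widetilde{\mathcal O}(\epsilon^{-3/2})$, and this exponent is optimal even for exact oracles \cite{CDHS20}.

\subsection{Tensor Methods with Relative Noise}

We finally consider an oracle in which all derivatives up to order $p$ have relative errors.

\begin{corollary}\label{tensorcor}
Fix $p\ge2$, $\eta,\eta'\in(0,1)$ and $\Delta,L_1,\dots,L_p>0$. Consider the functions with $f(0)-\inf f\le\Delta$ whose $k$th derivative is $L_k$-Lipschitz for $1\le k\le p$. Suppose that the oracle returns the gradient with relative error at most $\eta$, and $f,\nabla^2f,\dots,\nabla^pf$ with relative error at most $\eta'$ in norm. To find an $\epsilon$-stationary point with probability $1/2$ in every dimension, any randomized algorithm needs
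\[
\Omega\big(\epsilon^{-(3+\gamma)/2}\big)\ \text{ queries if }p=2,\qquad
\Omega\big(\epsilon^{-(4+2\gamma)/3}\big)\ \text{ queries if }p\ge3 .
\]
\end{corollary}

\begin{proof}
For $t\in\R^2$ let $\psi(t)=a\,\big(3+\cos t_1+\cos t_2+\cos(t_1+t_2+\pi/4)\big)$. Choose $a>0$ so small that $0\le\psi\le\Delta/2$ and $\|\nabla^{k+1}\psi\|\le L_k/2$ for $1\le k\le p$.

For $k\ge2$, the tensor $\nabla^k\psi$ is a combination of the linearly independent tensors $e_1^{\otimes k}$, $e_2^{\otimes k}$ and $(e_1+e_2)^{\otimes k}$. Its three coefficients cannot vanish together, since $t_1$, $t_2$ and $t_1+t_2+\pi/4$ cannot all be multiples of $\pi/2$. By periodicity there is $a'>0$ such that $\|\nabla^k\psi\|\ge a'$ everywhere, for $2\le k\le p$.

Take $f$ from Theorem~\ref{lower} with $f(0)\le\Delta/2$ and with all derivatives of orders $2,\dots,p+1$ bounded by $\min[\eta'a',L_1/2,\dots,L_p/2]$. Then $f(x)+\psi(t)$ belongs to the stated class. For $2\le k\le p$, its $k$th derivative is approximated by that of $\psi$ with relative error at most $\eta'$. For the value and the gradient, the oracle adds the exact contribution of $\psi$ to the answers of Theorem~\ref{lower}. These answers are admissible and contain no further information about $f$.
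\end{proof}

For $p=2$ this matches Corollary~\ref{uppercor}. Thus Hessians with any fixed relative accuracy do not improve the exponent obtained from noisy gradients alone.

\section{Conclusion and Perspectives}\label{conclu}

For functions with Lipschitz gradient and Hessian, we have found the optimal dimension-free rate under a fixed relative gradient error, for every accuracy of the Hessian approximation. Some acceleration survives at every noise level below one, and every positive noise level has a polynomial cost when $\kappa_B>0$ is fixed. The upper bound uses no function values while the lower bound allows very accurate ones, so the OFFO restriction costs at most logarithmic factors here.

Several questions remain open. For $p\ge3$, we have only shown that the optimal exponent lies between $(4+2\gamma)/3$ and $(3+\gamma)/2$. Our lower bounds use adversarial errors measured in norm and a dimension that grows with $1/\epsilon$. They do not exclude better rates in fixed dimension, or for the independent entrywise noise used in \cite{CJW25}. Corollary~\ref{uppercor} does cover that noise, with $\eta=0.15$. Finally, \texttt{FM-OFFO} requires bounds on the problem constants, its logarithmic factors are large, and we have not tested it numerically. An adaptive version would be of practical interest.

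{\footnotesize
\begin{thebibliography}{99}
\bibitem{ABSZ25} D.~Adil, B.~Bullins, A.~Sidford and C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. In \emph{NeurIPS}, 2025.
\bibitem{BGMST17} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 163, 2017.
\bibitem{Bode45} H.~W. Bode. \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{CDHS17} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. In \emph{ICML}, 2017.
\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CDHS21} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points II: first-order methods. \emph{Math. Program.}, 185, 2021.
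\bibitem{Carter91} R.~G. Carter. On the global convergence of trust region algorithms using inexact gradient information. \emph{SIAM J. Numer. Anal.}, 28, 1991.
\bibitem{CGT22} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. \emph{Evaluation Complexity of Algorithms for Nonconvex Optimization}. SIAM, 2022.
\bibitem{CJW25} C.~Cartis, S.~Jerad and K.~Welzel. On global rates for regularization methods based on secant derivative approximations. arXiv:2509.07580, 2025.
\bibitem{CS18} C.~Cartis and K.~Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. \emph{Math. Program.}, 169, 2018.
\bibitem{DG25} N.~Doikov and G.~N. Grapiglia. On the complexity of lower-order implementations of higher-order methods. arXiv:2510.07992, 2025.
\bibitem{Gannot22} O.~Gannot. A frequency-domain analysis of inexact gradient methods. \emph{Math. Program.}, 194, 2022.
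\bibitem{GJT23} S.~Gratton, S.~Jerad and Ph.~L. Toint. Convergence properties of an objective-function-free optimization regularization algorithm, including an $\mathcal O(\epsilon^{-3/2})$ complexity bound. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem{GJT24} S.~Gratton, S.~Jerad and Ph.~L. Toint. A stochastic objective-function-free adaptive regularization method with optimal complexity. Preprint, 2024.
\bibitem{HS60} H.~Helson and G.~Szeg\H{o}. A problem in prediction theory. \emph{Ann. Mat. Pura Appl.}, 51, 1960.
\bibitem{Korn23} N.~Kornilov et al. Intermediate gradient methods with relative inexactness. Preprint, 2023.
\bibitem{LRP16} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{NP06} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108, 2006.
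\bibitem{Polyak87} B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem{SB26} A.~Shyam and B.~Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.
\bibitem{WH24} K.~Welzel and R.~A. Hauser. Approximating higher-order derivative tensors using secant updates. \emph{SIAM J. Optim.}, 34, 2024.
\bibitem{Yar25} D.~Yarotsky. Corner gradient descent. Preprint, 2025.
\bibitem{Zhang26} H.~Zhang, W.~Wu, F.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074, 2026.
\bibitem{Zhou26} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\end{thebibliography}
}

\appendix
\section{Proof of Lemma~\ref{implicit}}\label{appimplicit}

Let $\Lambda=L_2r_t$. Let $y_*$ be the solution of $y_*=y_0-h_t\nabla q(y_*)$, and put $g_*=\nabla q(y_*)$. Define the residuals
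\[
e_i=\frac{y_0-y_i}{h_t}-\nabla q(y_i)=-\frac1{h_t}(I+h_tH)(y_i-y_*).
\]
By \eqref{hfacts} we have $h_tH\succeq-\frac12I$, so the matrix $Q=h_tH(I+h_tH)^{-1}$ has norm at most one. Moreover
\begin{equation}\label{affine}
\|y_i-y_*\|\le2h_t\|e_i\|,\qquad\nabla q(y_i)=g_*-Qe_i .
\end{equation}
The recurrence \eqref{inner} can be written as
\[
e_{i+1}=\mathcal G_t(y_i)-\nabla q(y_i)+(B-H)(y_{i+1}-y_i).
\]
Using \eqref{oracleerr}, \eqref{affine} and \eqref{hfacts}, we obtain
\begin{equation}\label{erec}
\|e_{i+1}\|\le\eta\|\nabla q(y_i)\|+C\Lambda\|y_*\|+C\delta\big(\|e_i\|+\|e_{i+1}\|\big).
\end{equation}

We first bound the residuals. Let $\Omega=\|g_*\|+\Lambda\|y_*\|$. For small $\delta_0$, \eqref{erec} and \eqref{affine} give $\|e_{i+1}\|\le\frac{1+\eta}2\|e_i\|+C\Omega$. Also $e_0=-(I+h_tH)g_*$, so $\|e_0\|\le Ce^\ell\Omega$ by \eqref{hfacts}. Since $J\ge\ell/\delta_0^2$, it follows that $\|e_i\|+\|\nabla q(y_i)\|\le C\Omega$ for all $i\ge J$.

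Next, let $\bar e$ be the mean of $e_{J+1},\dots,e_{2J}$, and let $V=\frac1J\sum_{i=J+1}^{2J}\|e_i-\bar e\|^2$. Then $\bar e=\widetilde G_t-G_t$. Over the same indices, the vectors $\nabla q(y_i)$ have mean $G_t$ and, by \eqref{affine}, variance at most $V$.

We take the root mean square of \eqref{erec} over $i=J,\dots,2J-1$. Shifting the index range by one changes the root mean square of $\|\nabla q(y_i)\|$ by at most $C\Omega/\sqrt J\le C\delta\Omega$. Hence
\[
\sqrt{\|\bar e\|^2+V}\le\eta\sqrt{\|G_t\|^2+V}+E,\qquad E=C\delta\|g_*\|+C\Lambda\|y_*\| .
\]
Square this inequality and use $2E\sqrt V\le(1-\eta^2)V+E^2/(1-\eta^2)$. The terms in $V$ cancel, leaving
\[
\|\bar e\|^2\le(\eta\|G_t\|+E)^2+\frac{E^2}{1-\eta^2},\qquad\text{so that}\qquad\|\bar e\|\le\eta\|G_t\|+CE .
\]
Finally, the residual is an affine function of $y_i$, so \eqref{affine} also holds with $(s_t,\bar e)$ in place of $(y_i,e_i)$. This gives $\|g_*\|\le\|G_t\|+\|\bar e\|$ and $\Lambda\|y_*\|\le\Lambda\|s_t\|+2\delta\|\bar e\|$. Substituting these bounds in $E$ and absorbing the term $C\delta\|\bar e\|$ into the left-hand side proves \eqref{impliciterr}. \qed

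\section{Proof of Lemma~\ref{Dlemma}}\label{appD}

(a) The Taylor coefficients of $(1-z)^{-\beta}$ are positive, and the first $3m$ of them sum to $\prod_{i=1}^{3m-1}(1+\beta/i)\le Cm^\beta$. Hence $\|D\|\le C\sqrt m$. The absolute values of the coefficients of $(1-z)^{1-\beta}$ sum to $2$. Since $2-2\theta/\pi=1/\gamma$, we get
\[
m\|(I-S\tr)D\|^2\le4m^{2-2\beta}\le4m^{1/\gamma}m^{1/m}\le8m^{1/\gamma}.
\]

(b) Write $D^{-1}w=m^{\beta-1/2}(I-S\tr)^{\beta-1}(I-S\tr)w$. The vector $(I-S\tr)w$ has $1$-norm at most $9$. The $j$th coefficient of $(1-z)^{\beta-1}$ is $\prod_{i=1}^j(1-\beta/i)\le(j+1)^{-\beta}$. Since $\beta\le\theta/\pi<1/2$, every column of $(I-S\tr)^{\beta-1}$ has Euclidean norm at most $Cm^{1/2-\beta}$. The claim follows.

(c) Let $\hat\varphi(z)=\sum_j\varphi_jz^j$. On the unit circle, the functions $(1-z)^{-\beta}\hat\varphi(z)$ and $(1-\bar z)^{-\beta}\hat\varphi(z)$ have the same modulus, and they are square integrable because $2\beta<1$. Let $a$ and $a'$ be their sequences of Fourier coefficients. Then $\|a\|=\|a'\|$, the sequence $a$ vanishes at indices below $1$, and $a'$ vanishes at indices above $i$. Since $|\arg(1-z)|\le\pi/2$, integrating over $z=e^{\ii\omega}$ gives
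\[
\sum_ja_ja'_j=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat\varphi(z)|^2\,{\rm Re}\,(1-z)^{-2\beta}\,d\omega\ge\cos(\pi\beta)\|a\|\|a'\| .
\]
By the Cauchy--Schwarz inequality, $\|(a_1,\dots,a_i)\|\ge\cos(\pi\beta)\|a\|$. Now $D\tr\varphi=m^{1/2-\beta}(a_1,\dots,a_{3m})$. Therefore $\|P_iD\tr\varphi\|\ge\cos(\pi\beta)\|D\tr\varphi\|$, which is equivalent to the claim. \qed

\end{document}
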